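\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\RS}{RS}
\DeclareMathOperator{\RP}{RP}
\DeclareMathOperator{\KM}{KM}
\DeclareMathOperator{\GS}{GS}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{When Can Random Smoothing Certify $\ell_\infty$ Robustness\\ for High-Dimensional Images?}
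\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the classification tasks on which random smoothing certifies an $\ell_\infty$ radius that does not vanish with the dimension $d$. The noise and the base classifier are arbitrary and may be tailored to the task. We assume only that the images come from a Gaussian seed, of any length, and that each pixel is stable under small random changes of the seed. We prove that smoothing succeeds at a dimension-free radius if and only if Gaussian smoothing succeeds after a \emph{random linear projection to boundedly many dimensions}, and if and only if a smooth translation-invariant kernel separates the classes with a dimension-free margin. The first step needs no assumption on the data: any noise that certifies an $\ell_\infty$ ball can be replaced by one that certifies a weighted $\ell_2$ ball, with the same base classifier and no loss in accuracy. We also give tasks whose images pairwise differ in a quarter of their pixels, on which no noise beats chance at radius $C/\sqrt d$. On other tasks a suitable noise certifies a constant radius, while Gaussian noise, with any covariance and after any fixed linear map, cannot go beyond $d^{-1/2+\tau}$, for $\tau>0$ as small as desired.
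\end{abstract}

\section{Introduction}\label{sec:intro}

Random smoothing turns a base classifier into a provably robust one by taking a vote over noisy copies of the input \citep{lecuyer,cohen}. It works well against $\ell_2$ attacks. Against $\ell_\infty$ attacks on $d$ pixels, the usual approach is to certify an $\ell_2$ radius with Gaussian noise and divide by $\sqrt d$. \citet{cohen} asked whether other noise distributions give better guarantees for other norms.

\citet{blum} gave evidence that they do not. They proved that a noise that certifies $\ell_\infty$ radius $\epsilon$ must have second moment $\Omega(\epsilon^2d)$ in almost every pixel. Related barriers were found by \citet{kumar} and \citet{yang}.

\medskip
\noindent\textbf{Open problems in random smoothing.}
These results do not say what accuracy smoothing can reach on a given task, because large noise need not destroy the label. Three questions raised by the work of \citet{blum} remain. Does the required noise really make the smoothed classifier trivial? Is Gaussian smoothing nearly the best choice, as their bound suggests? Can dimensionality reduction get around the barrier, as they propose in their conclusion? All three are parts of one question:
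\begin{center}
\emph{On which tasks does some noise certify an $\ell_\infty$ radius independent of the dimension?}
\end{center}

\noindent\textbf{Preliminaries.}
A \emph{task} is a random pair $(X,Y)\in[0,1]^d\times\cY$, where $2\le|\cY|<\infty$. A \emph{base classifier} is a Borel map $f$ from $\R^d$ to probability vectors on $\cY$. A \emph{noise} is any distribution $\cD$ on $\R^d$, and $\cD+v$ is its translate by $v$. The \emph{score vector} at $x$ is $G(x;\cD,f)=\E_{\eta\sim\cD}f(x+\eta)$. The \emph{gap} of class $y$ in a vector $H\in\R^{\cY}$ is $\Delta_y(H)=H_y-\max_{y'\ne y}H_{y'}$.

A smoothing certificate knows only an estimate of the scores, so it must hold for every base classifier consistent with that estimate.

\begin{definition}[certified accuracy]\label{def:cert}
The pair $(\cD,f)$ \emph{certifies $(x,y)$ at radius $\epsilon$ with slack $\alpha\in(0,1]$} if
\[
\Delta_y\bigl(G(x+v;\cD,f')\bigr)\ge0
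\]
for all $\norm v_\infty\le\epsilon$ and all base classifiers $f'$ with $\tv(G(x;\cD,f'),G(x;\cD,f))\le\alpha$. For a given task, $\RS(\epsilon,\alpha)$ is the supremum over all $(\cD,f)$ of the (outer) probability that $(X,Y)$ is certified.
\end{definition}

This covers the standard certificates. If $\cD$ gives $(\epsilon,\delta)$-robustness for all base classifiers in the sense of \citet{blum}, then every gap above $\delta+2\alpha$ is certified with slack $\alpha$. More generally, take any procedure that sees $n$ sampled labels and, whatever the base classifier, issues a false certificate with probability at most $1/3$. Changing the scores by $1/(4n)$ changes the law of its input by at most $1/4$. So every point it accepts with probability $2/3$ is certified with slack $1/(4n)$. We treat $\alpha$ as a constant, which corresponds to a number of samples independent of $d$. A convenient sufficient condition for certification is
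\begin{equation}\label{eq:suff}
G_y(x;\cD,f)\ \ge\ \tfrac12+\alpha+\sup_{\norm v_\infty\le\epsilon}\tv(\cD,\cD+v).
\end{equation}

A \emph{weight} is a probability vector $w\in\R^d$, and $|v|_w=(\sum_iw_iv_i^2)^{1/2}\le\norm v_\infty$. We write $\tau_vh=h(\cdot-v)$. A noise with density $p$ is \emph{$(w,r)$-smooth} if
\[
\norm{\tau_v\sqrt p-\sqrt p}_{L^2}\le|v|_w/r\qquad\text{for all }v\in\R^d.
\]
By Cauchy--Schwarz, this implies $\tv(\cD,\cD+v)\le|v|_w/r$. Logarithms are natural and $I(\cdot\,;\cdot)$ is mutual information. The letters $c,C$ denote positive constants that depend only on their subscripts and may change from line to line.

\subsection{Our results}

Our first theorem shows that every $\ell_\infty$ certificate obtained by smoothing gives a Euclidean one. It also bounds the information that reaches the base classifier. Call $X$ \emph{$\Lambda$-Lipschitz generated} if $X=g(Z)$, where $Z$ is a standard Gaussian vector of any dimension and each pixel $g_i$ is $\Lambda$-Lipschitz.

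\begin{theorem}[Euclidean structure]\label{thm:structure}
Let $\cD$ be any noise, $\epsilon>0$, $\alpha\in(0,1]$, and $r=c\alpha^{41}\epsilon$. There are a weight $w$ and a $(w,r)$-smooth noise $\cD'$ such that, for all $f$, $x$ and $y$,
\[
(\cD,f)\text{ certifies }(x,y)\text{ at radius }\epsilon\text{ with slack }\alpha
\quad\Longrightarrow\quad
\Delta_y\bigl(G(x;\cD',f)\bigr)\ge\alpha/4 .
\]
Moreover, let $\eta\sim\cD'$ be independent of a random $X\in[0,1]^d$. Then $I(X;X+\eta)\le\sqrt d/r$. If $X$ is $\Lambda$-Lipschitz generated, then $I(X;X+\eta)\le2\Lambda^2/r^2$.
\end{theorem}

At least 99\% of the pixels have $w_i\le100/d$. Under $\cD'$, every certified prediction therefore withstands all perturbations of these pixels with $\ell_2$ norm below $\alpha r\sqrt d/80$. \citet{blum} observed that, in terms of noise magnitude, an $\ell_\infty$ radius $\epsilon$ costs as much as an $\ell_2$ radius $\epsilon\sqrt d$. Theorem~\ref{thm:structure} gives a version of this principle for accuracy, on every data set.

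The last bound in the theorem is independent of $d$. By Fano's inequality, a $\Lambda$-Lipschitz generated task with equally likely classes has $\RS(\epsilon,\alpha)\le C_\alpha(1+\Lambda^2/\epsilon^2)/\log|\cY|$ at every resolution.

\paragraph{The characterization.}
We compare smoothing with two much more restricted methods.

\begin{definition}[random projections]
A \emph{$k$-dimensional projection scheme of radius $\epsilon$} consists of a random $k\times d$ matrix $A$, with $\E\norm{Av}_2^2\le1/4$ for all $\norm v_\infty\le\epsilon$, and a randomized classifier that sees only $(A,Ax+\gamma)$. Here $\gamma\sim\cN(0,I_k)$ is independent of $A$. The scheme succeeds on $(x,y)$ if it outputs $y$ with probability at least $0.9$. Let $\RP(k,\epsilon)$ be the supremum over such schemes of the probability of success on $(X,Y)$.
\end{definition}

\begin{definition}[kernel models]
A \emph{kernel model of size $B$} is a function $H(x)=\re\E[a\,e^{i\ip\xi x}]$, where $(a,\xi)$ is a random element of $\mathbb C^{\cY}\times\R^d$ with
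\[
\E\norm a_2^2\le B^2,\qquad \E\ip\xi v^2\le B^2\norm v_\infty^2\quad\text{for all }v .
\]
Let $\KM(B)$ be the supremum over such models of $\Pr[\Delta_Y(H(X))\ge1]$.
\end{definition}

Thus $H$ is a large-margin classifier for the kernel $\E\cos\ip\xi{x-x'}$. The assumption on the data is the following.

\begin{definition}[stable tasks]
Let $\omega(t)\to0$ as $t\downarrow0$. A task is \emph{$\omega$-stable} if $X=g(Z)$ for a standard Gaussian vector $Z$ of any dimension, and
\[
\E\bigl(g_i(Z)-g_i(Z_t)\bigr)^2\le\omega(t)^2\qquad\text{for all $i$ and all $t>0$.}
\]
Here $Z_t=e^{-t}Z+\sqrt{1-e^{-2t}}\,Z'$ and $Z'$ is an independent copy of $Z$.
\end{definition}

Stability concerns one pixel at a time. It restricts neither the labels nor the intrinsic dimension. Every $\Lambda$-Lipschitz generated task is stable with $\omega(t)=\Lambda\sqrt{2t}$. If each pixel is a monotone function of a linear form in $Z$, one can take $\omega(t)=Ct^{1/4}$. This includes independent pixels with arbitrary marginals, and clipped or quantized Gaussian fields with arbitrary covariance.

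\begin{theorem}[main theorem]\label{thm:main}
For every $\omega$ and all $\epsilon,\alpha,\beta\in(0,1]$ there is $B\ge1$ such that every $\omega$-stable task, in any dimension and with any number of classes, satisfies
\[
\RS(\epsilon,\alpha)-\beta\ \le\ \KM(B)\ \le\ \RP\Bigl(\lceil60B^2\rceil,\frac1{16B^2}\Bigr)\ \le\ \RS\Bigl(\frac1{16B^2},\frac1{10}\Bigr).
\]
The last two inequalities hold for all tasks and all $B\ge1$. For $\Lambda$-Lipschitz generated tasks one can take $\log B\le C_{\alpha,\beta}(1+\Lambda^2)/\epsilon^2$.
\end{theorem}

On a family of tasks with a common $\omega$, the three methods therefore approach the same accuracy with dimension-free parameters. Dimensionality reduction can get around the $\sqrt d$ barrier, and on stable tasks every noise that gets around it can be replaced by dimensionality reduction. The theorem is false without stability (Proposition~\ref{prop:unstable}).

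\paragraph{Tasks on which every noise fails.}
A large distance between the classes, even in $\ell_2$, is not enough for smoothing to work.

\begin{theorem}[hardness for accuracy]\label{thm:hard}
For all $\alpha,\beta\in(0,1]$ and all sufficiently large $d$, there is a binary task supported on points of $\{0,1\}^d$ that pairwise differ in at least $d/4$ pixels, for which
\[
\RS\bigl(C_{\alpha,\beta}/\sqrt d,\ \alpha\bigr)\le\tfrac12+\beta
\qquad\text{and}\qquad
\RS\bigl(1/(10\sqrt d),\ \tfrac1{10}\bigr)=1 .
\]
\end{theorem}

On this task, rounding the pixels gives a classifier that is perfectly robust at every radius below $1/2$. Smoothing loses a factor of order $\sqrt d$, even though the noise is chosen after the task.

\paragraph{Tasks on which Gaussian noise is far from optimal.}
Define $\GS(\epsilon,\alpha)$ like $\RS(\epsilon,\alpha)$, with $x+\eta$ replaced by $Ax+\gamma$. Here $\gamma$ is standard Gaussian, and the supremum is over all \emph{fixed} matrices $A$ with any number of rows and over all base classifiers. This covers Gaussian noise of any nonsingular covariance, as well as principal component analysis followed by Gaussian smoothing.

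\begin{theorem}[separation from Gaussian smoothing]\label{thm:gauss}
For every integer $m\ge4$ there are $\omega$ and $\epsilon_m>0$ with the following property. For every power of two $d$ there is an $\omega$-stable binary task in dimension $d$ with
\[
\RS(\epsilon_m,\tfrac1{10})\ge0.99
\qquad\text{and}\qquad
\GS\bigl(d^{-1/2+2/m},\alpha\bigr)\le\tfrac12+C_{m,\alpha}/d\quad\text{for all }\alpha .
\]
\end{theorem}

So Gaussian noise, although it has nearly the least possible magnitude, can lose almost a factor $\sqrt d$ in radius. The theorem also shows that the projection in Theorem~\ref{thm:main} has to be random.

\subsection{Technical overview}

\noindent\textbf{Regularizing the noise.}
Translations act on the square root of the noise density by multiplying its Fourier transform by $e^{-i\ip\xi v}$. We average over a carefully chosen distribution of attacks $v$. The averaging suppresses all frequencies outside a set on which the second moment of $\ip\xi v$ is bounded by a multiple of $|v|_w^2$. A certifying noise may have a rough part of substantial mass, and the averaging discards that part. We show that the certificate cannot have relied on it, since a competing base classifier could misclassify its translate almost without changing the scores.

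\medskip
\noindent\textbf{From information to Fourier features.}
For smooth noise, the logarithmic Sobolev inequality bounds the information about the seed. Hence the noise density $p(z-x)$ is rarely much larger than the density $q(z)$ of a noisy image, and we may replace it by $\min\{p(z-x),K^2q(z)\}$. This minimum is an average of products of an $L^2$ function of $z-x$ and an $L^2$ function of $z$. Plancherel's theorem then writes the scores as a kernel model, whatever the base classifier.

\medskip
\noindent\textbf{Closing the cycle.}
Sampling frequencies turns a kernel model into a projection scheme. A projection scheme, in turn, is simulated by additive noise drawn from a Gaussian mixture.

\section{Related Works}

\noindent\textbf{Limits of random smoothing.}
\citet{blum} bound the magnitude of an arbitrary noise. \citet{kumar}, \citet{hayes} and \citet{wu} bound certified radii for particular families of noise. \citet{yang} allow the noise to depend on the input and prove a barrier through cotype, for schemes that must distinguish all pairs of distant points. \citet{gao} show that smoothing shrinks the set of realizable hypotheses, for symmetric unimodal product noise. These works do not determine which tasks can be certified when the noise is tailored to the task. Certificates that use more than the scores \citep{mohapatra,ettedgui,dsrs} and multi-step adaptive smoothing \citep{lyu} fall outside Definition~\ref{def:cert}.

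\medskip
\noindent\textbf{Dimensionality reduction.}
\citet{awasthi} and \citet{pfrommer} smooth after a fixed low-rank projection. The former convert $\ell_2$ certificates into $\ell_\infty$ certificates through the $\ell_\infty\to\ell_2$ norm of the projection. \citet{levine} keep a random set of pixels to certify $\ell_0$ robustness. Theorem~\ref{thm:main} is a converse to constructions of this kind. Smooth generative models were used to study robustness by \citet{fawzi}.

\medskip
\noindent\textbf{Sources of the techniques.}
The closest result in spirit is the theorem of \citet{akr} that a norm with constant-size sketches embeds linearly into $\ell_p$ for $p<1$. Following \citet{amm}, they pass through a spectral representation and Nikishin's theorem. The simulation of general sketches by linear ones is also studied by \citet{kmsy}. Our Lemma~\ref{lem:freq} adapts the factorization arguments of \citet{nikishin} and \citet{maurey}. Bounding information by a logarithmic Sobolev inequality, as in Lemma~\ref{lem:info}, is a known method \citep{aras}. Identity~\eqref{eq:min} is the feature map of the intersection kernel \citep{vedaldi}, and Lemma~\ref{lem:kmrp} uses the random features of \citet{rahimi}.

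\section{Analysis of Main Results}

We write $\hat h$ for the unitary Fourier transform of a function, and $\hat\mu(\xi)=\int e^{-i\ip\xi v}d\mu(v)$ for a probability measure. For functions, $\norm\cdot_1$ and $\norm\cdot_2$ are the Lebesgue norms.

\subsection{Analysis of Theorem \ref{thm:structure}}

We begin with the choice of the attacks to average over.

\begin{lemma}\label{lem:freq}
Let $\nu$ be a measure on $\R^d$ of mass at most $1$, let $\epsilon>0$, and let $\beta\in(0,1)$. There are a symmetric, absolutely continuous probability measure $\mu$ on $[-\epsilon,\epsilon]^d$, a symmetric Borel set $\Omega$, and a weight $w$ such that
\[
\int_{\Omega^c}|\hat\mu|^2d\nu\le\beta^2
\qquad\text{and}\qquad
\int_\Omega\ip\xi v^2d\nu(\xi)\le C\epsilon^{-2}\beta^{-8}|v|_w^2\quad\text{for all }v .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: removing heavy sets.} Put $M=4/(\epsilon\beta)$. Call $(E,v)$ \emph{heavy} if $E$ is a symmetric Borel set with $\nu(E)>0$, $\norm v_\infty\le1$, and $|\ip\xi v|\ge M/\nu(E)$ on $E$. Take a maximal family $(E_j,v_j)$ of heavy pairs with disjoint sets. It is at most countable. Let $\mu$ be the law of
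\[
\frac\epsilon2\Bigl(U+\sum_j\nu(E_j)\,t_jv_j\Bigr),
\]
where $U$ is uniform on $[-1,1]^d$, the $t_j$ are uniform on $[-1,1]$, and all are independent. Since $|\E e^{ist_j}|\le1/|s|$, we have $|\hat\mu|\le2/(\epsilon M)=\beta/2$ on each $E_j$.

Let $R$ be the complement of $\bigcup_jE_j$. By maximality, $\nu(R\cap\{|\ip\xi v|\ge t\})\le M/t$ for all $t>0$ and $\norm v_\infty\le1$. Hence, for such $v$,
\begin{equation}\label{eq:half}
\int_R|\ip\xi v|^{1/2}d\nu\le\int_0^\infty\min\{1,M/s^2\}\,ds=2\sqrt M .
\end{equation}

\emph{Step 2: from the cube to covariances.} Let $\cC=\{\Sigma\succeq0:\Sigma_{ii}\le1\text{ for all }i\}$ and
\[
S=\max_{\Sigma\in\cC}\int_R(\xi^\top\Sigma\xi)^{1/4}d\nu .
\]
The integrand is at most $\sum_i|\xi_i|^{1/2}$. By \eqref{eq:half} and dominated convergence, $S$ is finite and is attained at some $\Sigma_0$.

Write $\Gamma\sim\cN(0,\Sigma_0)$ as $\Gamma'+\Gamma''$, where $\Gamma'_i=\Gamma_i\one\{|\Gamma_i|\le T\}$. Then $\norm{\Gamma'}_\infty\le T$ and $\E\Gamma''\Gamma''^\top\in(3/T^2)\cC$. With $c_0=\E|\cN(0,1)|^{1/2}$, inequality \eqref{eq:half} and Jensen's inequality give
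\[
c_0S=\E\int_R|\ip\xi\Gamma|^{1/2}d\nu\le2\sqrt{MT}+(3/T^2)^{1/4}S .
\]
Taking $T$ to be a large constant yields $S\le C\sqrt M$.

\emph{Step 3: second moments.} Fix $\Sigma\in\cC$, and put $Q_0=\xi^\top\Sigma_0\xi$ and $Q=\xi^\top\Sigma\xi$. For $u>0$ we have $(\Sigma_0+u\Sigma)/(1+u)\in\cC$, so
\[
\int_R\bigl[(Q_0+uQ)^{1/4}-Q_0^{1/4}\bigr]d\nu\le\bigl[(1+u)^{1/4}-1\bigr]S .
\]
Divide by $u$ and let $u\downarrow0$. Fatou's lemma shows that $Q=0$ almost everywhere on $R\cap\{Q_0=0\}$, and that $\int_{R\cap\{Q_0>0\}}QQ_0^{-3/4}d\nu\le S$.

Set $\Omega=R\cap\{Q_0^{1/4}\le2S/\beta^2\}$. Markov's inequality gives $\nu(R\setminus\Omega)\le\beta^2/2$, which with Step~1 proves the first claim. Also, for every $\Sigma\in\cC$,
\[
\int_\Omega\xi^\top\Sigma\xi\,d\nu\le S(2S/\beta^2)^3\le C\epsilon^{-2}\beta^{-8}.
\]
For $J=\int_\Omega\xi\xi^\top d\nu$, semidefinite duality gives
$\max_{\Sigma\in\cC}\operatorname{tr}(J\Sigma)=\min\{\sum_iu_i:\operatorname{diag}(u)\succeq J\}$.
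This proves the second claim.
\end{proof}

\begin{corollary}\label{cor:avg}
Let $h$ be a real function with $\norm h_2\le1$, and let $\epsilon,\beta$ be as above. There are a measure $\mu$ as in Lemma~\ref{lem:freq}, a weight $w$, and a real function $h'$ with $\norm{h'}_2\le1$ such that
\[
\norm{h*\mu-h'}_2\le\beta,\qquad\norm{\tau_vh'-h'}_2\le C\epsilon^{-1}\beta^{-4}|v|_w\quad\text{for all }v .
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:freq} to $d\nu=|\hat h|^2d\xi$, and let $h'$ have Fourier transform $\hat h\hat\mu\one_\Omega$. It is real because $\Omega$ is symmetric. The bounds follow from Plancherel's theorem and $|e^{is}-1|\le|s|$.
\end{proof}

Next we prove the information bounds. We use throughout that convolution with a probability measure does not increase the Hellinger distance $\norm{\sqrt p-\sqrt q}_2$.

\begin{lemma}\label{lem:info}
Let $\eta$ be drawn from a $(w,r)$-smooth noise, independently of $X$.
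\begin{enumerate}
\item[(a)] If $X\in\R^d$ is $\Lambda$-Lipschitz generated, then $I(X;X+\eta)\le2\Lambda^2/r^2$.
\item[(b)] If $X\in[0,1]^d$, then $I(X;X+\eta)\le\sqrt d/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Mutual information is lower semicontinuous, so we may convolve the density $p$ with a narrow Gaussian. Then $\psi=\sqrt p$ is continuously differentiable with bounded gradient, and $\int\ip{\nabla\psi}v^2\le|v|_w^2/r^2$. The Gaussian logarithmic Sobolev inequality \citep{gross} states that
\[
\operatorname{Ent}(h^2):=\E\Bigl[h^2\log\frac{h^2}{\E h^2}\Bigr]\le2\,\E\norm{\nabla h}_2^2
\]
for Lipschitz functions $h$ of $Z$. Apply it to $h=\psi(z-g(Z))$ and integrate over $z$:
\[
I(X;X+\eta)=\int\operatorname{Ent}\bigl(p(z-g(Z))\bigr)dz
\le\frac2{r^2}\E\sum_k|\partial_kg|_w^2
=\frac2{r^2}\sum_iw_i\E\norm{\nabla g_i}_2^2\le\frac{2\Lambda^2}{r^2}.
\]

(b) Let $\Gamma\sim\cN(0,\sigma^2I_d)$ be independent of the rest, and let $W=X+\Gamma+\eta$. Then
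\begin{align*}
I(X;X+\eta)=I(X;W\mid\Gamma)\le I(X,\Gamma;W)&=I(X;W)+I(\Gamma;W\mid X)\\
&\le I(X;X+\Gamma)+I(\Gamma;\Gamma+\eta).
\end{align*}
Each pixel has variance at most $1/4$, so the first term is at most $d/(8\sigma^2)$. The second is at most $2\sigma^2/r^2$ by (a). Take $\sigma^2=r\sqrt d/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
By Lemma~\ref{lem:info}, it suffices to construct $\cD'$ and prove the implication. Let $p$ be the density of the absolutely continuous part of $\cD$, and let $N$ be a Lebesgue-null Borel set carrying the singular part. Put $\psi=\sqrt p$ and $\lambda=\alpha^2/100$.

\emph{Step 1: separating the rough part.} Apply Corollary~\ref{cor:avg} to $\psi$, with radius $\epsilon/2$ and $\beta=\lambda^2$. We get $\mu_1$, $w_1$ and $a'$ such that, with $a=\psi*\mu_1\ge0$ and $r_1=c\epsilon\lambda^8\le\epsilon/2$,
\[
\norm{a-a'}_2\le\lambda^2,\qquad\norm{a'}_2\le1,\qquad\norm{\tau_va'-a'}_2\le|v|_{w_1}/r_1 .
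\]
In particular,
\begin{equation}\label{eq:ainv}
\norm{\tau_va-a}_2\le3\lambda^2\qquad\text{whenever }\norm v_\infty\le\lambda^2r_1 .
\end{equation}
Define
\[
E=\{a<\lambda\psi\},\qquad p_0=p\one_{E^c},\qquad\zeta=1-\int p_0=\cD(E\cup N).
\]
We can write $p_0=ab$ with $0\le b\le\psi/\lambda$. Apply Corollary~\ref{cor:avg} to $\lambda b$, with radius $\lambda^2r_1$ and $\beta=\lambda^2$. After dividing by $\lambda$, we get $\mu_2$, $w_2$ and $b'$ with
\[
\norm{b*\mu_2-b'}_2\le\lambda,\qquad\norm{b'}_2\le1/\lambda,\qquad\norm{\tau_vb'-b'}_2\le C\epsilon^{-1}\lambda^{-19}|v|_{w_2}.
\]
Since $p_0*\mu_2=\int(\tau_va)(\tau_vb)\,d\mu_2(v)$, inequality \eqref{eq:ainv} gives $\norm{p_0*\mu_2-a(b*\mu_2)}_1\le3\lambda$. Replacing $a$ by $a'$ and then $b*\mu_2$ by $b'$ costs at most $\lambda$ each. As $p_0*\mu_2\ge0$, we conclude that
\begin{equation}\label{eq:prod}
\bigl\lVert p_0*\mu_2-|a'b'|\bigr\rVert_1\le5\lambda .
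\end{equation}

\emph{Step 2: the new noise.} Let $M^2=2/\lambda^3$ and $\Theta(s,t)=\min\{\sqrt{|st|},M|s|,M|t|\}$. This function is $M$-Lipschitz in each variable, and $0\le|st|-\Theta(s,t)^2\le(s^2+t^2)/M^2$. Put $h=\Theta(a',b')^2$. By \eqref{eq:prod},
\begin{equation}\label{eq:h}
\norm{h-p_0*\mu_2}_1\le6\lambda .
\end{equation}
Let $w$ be the average of $w_1$, $w_2$ and the uniform weight. Then
\[
\norm{\tau_v\sqrt h-\sqrt h}_2\le C\epsilon^{-1}\lambda^{-41/2}|v|_w .
\]
The same bound holds for $h*\mu_1$. It also holds for a sufficiently wide Gaussian density $q_0$, because all $w_i$ are positive. Let $\cD'$ have density
\[
p'=\frac{h*\mu_1+\zeta q_0}{m_0},\qquad m_0=\int h+\zeta\in[1-6\lambda,1+6\lambda].
\]
The function $(s,t)\mapsto(\sqrt s-\sqrt t)^2$ is subadditive, so $\cD'$ is $(w,r)$-smooth with $r=c\alpha^{41}\epsilon$.

\emph{Step 3: the rough part moves away under a random attack.} Let $V\sim\mu_1*\mu_2$, so that $\norm V_\infty\le\epsilon$. The law of $V$ is absolutely continuous, so Fubini's theorem gives $\cD(N+V)=0$ almost surely. Define the overlap $o(v)=\int_{E+v}\psi\,\tau_v\psi$. By the symmetry of $V$ and by \eqref{eq:ainv},
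\begin{equation}\label{eq:overlap}
\E\,o(V)=\int_E\psi\,(a*\mu_2)\le\int_E\psi a+3\lambda^2\le4\lambda .
\end{equation}
For $v$ with $\cD(N+v)=0$, define
\[
T_v=(E\cup N)+v,\qquad S_v=(N+v)\cup\{z\in(E+v)\setminus N:\ p(z)\le p(z-v)\}\subseteq T_v .
\]
Since $\min\{p,\tau_vp\}\le\psi\,\tau_v\psi$, we have
\begin{equation}\label{eq:sets}
\cD(S_v)\le o(v),\qquad(\cD+v)(T_v\setminus S_v)\le o(v).
\end{equation}

\emph{Step 4: certified points keep a gap.} Suppose that $(x,y)$ is certified, and fix $y'\ne y$. Put $\phi(z)=f_y(x+z)-f_{y'}(x+z)\in[-1,1]$. For a set $S$, let $\phi^S$ equal $-1$ on $S$ and $\phi$ elsewhere.

Consider $\norm v_\infty\le\epsilon$ with $\cD(N+v)=0$ and $o(v)\le\alpha/2$. Let $f'$ output $y'$ on $x+S_v$. Elsewhere, let it output $y'$ with probability $\alpha/2$ and follow $f$ otherwise. By \eqref{eq:sets}, the scores at $x$ change by at most $\alpha$ in total variation. The certificate at $x+v$ therefore gives
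\[
(1-\alpha/2)\int\phi^{S_v}d(\cD+v)-\alpha/2\ge0 .
\]
Using \eqref{eq:sets} again,
\[
\int\phi\,\tau_vp_0-\zeta=\int\phi^{T_v}d(\cD+v)\ge\frac\alpha2-2o(v)\ge\frac\alpha2-\frac{3o(v)}\alpha .
\]
The inequality between the two ends also holds when $o(v)>\alpha/2$, since the left end is always at least $-1$. Average over $V$ and use \eqref{eq:overlap}, \eqref{eq:h} and $\int\phi q_0\ge-1$:
\[
m_0\int\phi\,p'\ \ge\ \int\phi\,(p_0*\mu_2*\mu_1)-\zeta-6\lambda\ \ge\ \frac\alpha2-\frac{12\lambda}\alpha-6\lambda\ \ge\ 0.32\,\alpha .
\]
Since $m_0\le1.06$, we get $G_y(x;\cD',f)-G_{y'}(x;\cD',f)=\int\phi\,p'\ge\alpha/4$.
\end{proof}

\subsection{Analysis of Theorem \ref{thm:main}}

\paragraph{From smoothing to kernel models.}
The next lemma turns an information bound into a Fourier representation of the scores.

\begin{lemma}\label{lem:fourier}
Let $\cD$ have density $p$. Let $\eta\sim\cD$ be independent of a random vector $X'$, with $I(X';X'+\eta)\le L$, and let $q$ be the density of $X'+\eta$. For a base classifier $f$ and $K>1$, put
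\[
\widetilde G(x)=\int f(z)\min\{p(z-x),K^2q(z)\}\,dz,\qquad
\delta(x)=\int\bigl(p(z-x)-K^2q(z)\bigr)_+dz .
\]
\begin{enumerate}
\item[(a)] For all $x$ and $y$, $\Delta_y(\widetilde G(x))\ge\Delta_y(G(x;\cD,f))-\delta(x)$. Also $\E\delta(X')\le(L+1)/(2\log K)$.
\item[(b)] There is a random pair $(a,\xi)$ with $\E\norm a_2^2\le K^2$ such that $\widetilde G(x)=\E[a\,e^{i\ip\xi x}]$ for all $x$.
\item[(c)] If $\cD$ is $(w,r)$-smooth, then for every $S>0$ there is a random pair $(a',\xi')$ with
\[
\E\norm{a'}_2^2\le K^2,\qquad\E\ip{\xi'}v^2\le\frac{S|v|_w^2}{r^2},\qquad
\sup_x\bigl\lVert\widetilde G(x)-\E[a'e^{i\ip{\xi'}x}]\bigr\rVert_2\le\frac KS .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $G_y-\delta\le\widetilde G_y\le G_y$. Let $\ell=\log(p(\eta)/q(X'+\eta))$. Then $\E\ell\le L$ and $\E\ell_-\le\E e^{-\ell}\le1$. Hence $\E\delta(X')\le\Pr[\ell>2\log K]\le(L+1)/(2\log K)$.

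(b) Let $s$ have the Cauchy density $1/(\pi(1+s^2))$, so that $\E e^{isu}=e^{-|u|}$. For $u,t\ge0$,
\begin{equation}\label{eq:min}
\min\{u^2,t^2\}=\E\bigl[u^{1+is}\,t^{1-is}\bigr],
\end{equation}
where $0^{1\pm is}=0$. Put $\psi_s=p^{(1+is)/2}$ and $h_{y,s}=f_y\cdot(K\sqrt q)^{1-is}$. Then $\norm{\psi_s}_2=1$ and $\sum_y\norm{h_{y,s}}_2^2\le K^2$. By \eqref{eq:min} and the theorems of Fubini and Plancherel,
\[
\widetilde G_y(x)=\E\int h_{y,s}(z)\psi_s(z-x)\,dz=\E\int\hat h_{y,s}(\xi)\,\hat\psi_s(-\xi)\,e^{i\ip\xi x}d\xi .
\]
Given $s$, draw $\xi$ with density $|\hat\psi_s(-\xi)|^2$, and put $a_y=\hat h_{y,s}(\xi)\big/\overline{\hat\psi_s(-\xi)}$. This gives the representation, with $\E[\norm a_2^2\mid s]\le K^2$.

(c) Let $(a',\xi')=(a,\xi)$ if $|s|\le S$, and $(a',\xi')=(0,0)$ otherwise. The error is at most $K\Pr[|s|>S]\le K/S$. The map $u\mapsto u^{1+is}$ is $\sqrt{1+s^2}$-Lipschitz on $[0,\infty)$, so
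\[
\norm{\tau_{tv}\psi_s-\psi_s}_2^2\le(1+s^2)\,t^2|v|_w^2/r^2 .
\]
Divide by $t^2$ and let $t\to0$. Plancherel's theorem and Fatou's lemma give $\E[\ip\xi v^2\mid s]\le(1+s^2)|v|_w^2/r^2$. Finally, $\E[(1+s^2)\one\{|s|\le S\}]=2S/\pi\le S$.
\end{proof}

\paragraph{From kernel models back to smoothing.}
The next two lemmas hold for all tasks.

\begin{lemma}\label{lem:kmrp}
For $B\ge1$ and $k=\lceil60B^2\rceil$, we have $\KM(B)\le\RP(k,1/(16B^2))$.
\end{lemma}

\begin{proof}
Let $H$ be a kernel model of size $B$. Replacing $a$ by $\E[a\mid\xi]$, we may assume that $a=a(\xi)$. Let the rows $\xi_1,\dots,\xi_k$ of $A$ be independent copies of $\xi$. For $\norm v_\infty\le1/(16B^2)$ we have $\E\norm{Av}_2^2\le kB^2\norm v_\infty^2\le61/256<1/4$. From $(A,Ax+\gamma)$ compute
\[
\widehat H=\frac{\sqrt e}k\,\re\sum_{j=1}^ka(\xi_j)\,e^{i(\ip{\xi_j}x+\gamma_j)},
\]
and output the index of a largest coordinate. Then $\E\widehat H=H(x)$ and $\E\norm{\widehat H-H(x)}_2^2\le eB^2/k$. If $\Delta_y(H(x))\ge1$, an error requires $\norm{\widehat H-H(x)}_2^2\ge1/2$. This has probability at most $2e/60<0.1$.
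\end{proof}

\begin{lemma}\label{lem:rprs}
For all $k$, $\epsilon$ and $\beta>0$, there are a finite Gaussian mixture $\cD$ and a base classifier $f$ such that
\[
\Pr[G_Y(X;\cD,f)\ge0.88]\ge\RP(k,\epsilon)-\beta,\qquad
\sup_{\norm v_\infty\le\epsilon}\tv(\cD,\cD+v)\le0.21,
\]
and $I(X;X+\eta)\le\epsilon^{-2}$ for $\eta\sim\cD$. In particular, $\RP(k,\epsilon)\le\RS(\epsilon,1/10)$.
\end{lemma}

\begin{proof}
Take a scheme within $\beta/2$ of optimal, and sample its matrix $n$ times. By the law of large numbers and Fubini's theorem, for large $n$ we can fix $A_1,\dots,A_n$ with two properties. First, $\frac1n\sum_j\norm{A_jv}_2^2\le0.26$ for all $\norm v_\infty\le\epsilon$. Second, when the matrix is $A_J$ with $J$ uniform, the classifier is correct with probability at least $0.89$ on a set of pairs $(x,y)$ of measure at least $\RP(k,\epsilon)-\beta$.

Put $M_j=A_j^\top A_j+I_d/(100d\epsilon^2)$ and $\cD=\frac1n\sum_j\cN(z_j,M_j^{-1})$. Choose the centers $z_j$ so far apart that, for every $x\in[0,1]^d$, the center nearest to $x+\eta$ identifies the component of $\eta$ with probability at least $0.99$.

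On input $z$, the base classifier finds the nearest center $z_j$. It then runs the classifier of the scheme on $(A_j,A_j(z-z_j)+\gamma')$, where $\gamma'\sim\cN(0,I_k-A_jM_j^{-1}A_j^\top)$. This covariance is positive semidefinite because $M_j\succeq A_j^\top A_j$. If the true component were used, the input to that classifier would have exactly the law of $(A_J,A_Jx+\gamma)$. This proves the first claim.

For all $v$ we have $\frac1n\sum_jv^\top M_jv\le0.27\norm v_\infty^2/\epsilon^2$. Convexity and the formulas for shifted Gaussians give
\[
\tv(\cD,\cD+v)\le\sqrt{\frac{0.27}{2\pi}}\,\frac{\norm v_\infty}\epsilon,\qquad
\operatorname{KL}(\cD+v\,\|\,\cD)\le\frac{0.27\norm v_\infty^2}{2\epsilon^2}.
\]
The other claims follow from $I(X;X+\eta)\le\E\operatorname{KL}(\cD+X\,\|\,\cD)$ and from \eqref{eq:suff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the first inequality remains. Fix $(\cD,f)$, and take $\cD'$, $w$ and $r$ from Theorem~\ref{thm:structure}. Choose $t>0$ with $\omega(t)\le r\alpha\beta/32$, and put $X'=\E[g(Z_t)\mid Z]$. By Jensen's inequality, $\E|X-X'|_w\le\omega(t)$. Gaussian integration by parts shows that the gradient of $X'_i$ as a function of $Z$ is
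\[
(e^{2t}-1)^{-1/2}\,\E\bigl[(g_i(Z_t)-\tfrac12)Z'\bigm|Z\bigr],
\]
which has norm at most $(8t)^{-1/2}$. By Lemma~\ref{lem:info}(a), $I(X';X'+\eta)\le L:=1/(4tr^2)$ for $\eta\sim\cD'$.

Apply Lemma~\ref{lem:fourier} to $\cD'$ and $X'$, with
\[
\log K=\frac{16(L+1)}{\alpha\beta},\qquad S=\frac{32K}\alpha .
\]
We have $|\delta(x)-\delta(x')|\le\tv(\cD'+x,\cD'+x')\le|x-x'|_w/r$. Therefore
\[
\E\delta(X)\le\frac{L+1}{2\log K}+\frac{\omega(t)}r\le\frac{\alpha\beta}{16},
\]
and $\delta(X)\le\alpha/16$ with probability at least $1-\beta$.

Let $H_0(x)=\re\E[a'e^{i\ip{\xi'}x}]$. If $(x,y)$ is certified by $(\cD,f)$ and $\delta(x)\le\alpha/16$, then
\[
\Delta_y(H_0(x))\ge\frac\alpha4-\frac\alpha{16}-\frac{2K}S=\frac\alpha8 .
\]
So $8H_0/\alpha$ has gap at least $1$ at these points. It is a kernel model of size $B=\max\{8K/\alpha,\sqrt S/r\}$, which depends only on $\omega,\epsilon,\alpha,\beta$. For a $\Lambda$-Lipschitz generated task, take $X'=X$ and $L=2\Lambda^2/r^2$ instead. This gives the stated bound on $\log B$.
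\end{proof}

\subsection{Analysis of Theorem \ref{thm:hard}}

For a task with labels $\pm1$, define the \emph{Fourier bias} $\rho=\sup_{\xi\in\R^d}|\E[Ye^{i\ip\xi X}]|$. A small bias rules out all noises at once.

\begin{lemma}\label{lem:bias}
Let $\theta,\beta\in(0,1]$.
\begin{enumerate}
\item[(a)] Let $F(x)=\int e^{i\ip\xi x}d\sigma(\xi)$ take values in $[-1,1]$, where $\sigma$ is a complex measure of total variation at most $W$, with $W\ge1$. Then $\Pr[YF(X)\ge\theta]\le\frac12+\frac\beta2+\rho\,(2W)^{C_{\theta,\beta}}$.
\item[(b)] If $\cD$ has a density and $I(X;X+\eta)\le L$ for $\eta\sim\cD$, then for every $f$,
\[
\Pr\bigl[\Delta_Y(G(X;\cD,f))\ge\theta\bigr]\le\tfrac12+\beta+\rho\,e^{C_{\theta,\beta}(L+1)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix an odd polynomial $P$ with $|P|\le1$ on $[-1,1]$ and $P\ge1-\beta$ on $[\theta,1]$. Then
\[
\E[YP(F(X))]\ge2\Pr[YF(X)\ge\theta]-1-\beta .
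\]
On the other hand, $F^j$ is represented by the $j$-fold convolution of $\sigma$, so $|\E[YF(X)^j]|\le\rho W^j$. Sum over the monomials of $P$.

(b) Apply Lemma~\ref{lem:fourier} with $X'=X$ and $\log K=2(L+1)/(\theta\beta)$. Then $\delta(X)\le\theta/2$ with probability at least $1-\beta/2$. Now use (a) for $F=\widetilde G_1-\widetilde G_{-1}$, with $W=2K$ and threshold $\theta/2$.
\end{proof}

Together with Theorem~\ref{thm:structure}, part (b) gives the following bound, which does not require stability.

\begin{corollary}\label{cor:bias}
Every binary task satisfies
$\RS(\epsilon,\alpha)\le\frac12+\beta+\rho\exp\bigl(C_{\alpha,\beta}(1+\sqrt d/\epsilon)\bigr)$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Two uniform points of $\{0,1\}^d$ differ in fewer than $d/4$ coordinates with probability at most $e^{-d/8}$. By a union bound, there are $n=\lfloor e^{d/20}\rfloor$ points $x_j$ that pairwise differ in at least $d/4$ coordinates. Give them independent uniform labels $y_j=\pm1$, and let the task be uniform on the $n$ pairs.

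The function $\xi\mapsto\frac1n\sum_jy_je^{i\ip\xi{x_j}}$ is $2\pi$-periodic in each coordinate and $d$-Lipschitz for $\norm\cdot_\infty$. Apply Hoeffding's inequality on a grid of mesh $1/(dn)$, which has at most $(7dn)^d$ points. For large $d$, some labeling has
\[
\rho\le C\sqrt{d\log(dn)/n}+1/n\le e^{-d/50}.
\]
Use Corollary~\ref{cor:bias} with $\beta/2$ in place of $\beta$. If $\epsilon\sqrt d$ is a large enough constant, depending on $\alpha$ and $\beta$, then the exponential factor is at most $e^{d/100}$ for large $d$. This proves the first claim.

For the second claim, take $\cD=\cN(0,I_d/16)$. Let $f$ round each pixel to $\{0,1\}$ and output the label of the nearest $x_j$. Each pixel is rounded wrongly with probability below $0.03$, independently. So $G_{y_j}(x_j;\cD,f)\ge0.99$ for large $d$. For $\norm v_\infty\le1/(10\sqrt d)$ we have $\tv(\cD,\cD+v)\le4\norm v_2/\sqrt{2\pi}\le0.16$, and \eqref{eq:suff} applies.
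\end{proof}

\subsection{Analysis of Theorem \ref{thm:gauss}}

We hide the label in every Hadamard coefficient of the image, without changing the low moments of any coefficient.

\paragraph{The task.}
Let $U$ be an orthogonal matrix with entries $\pm d^{-1/2}$ and columns $h_1,\dots,h_d$. Let $Y$ be a uniform sign. Given $Y$, let $u_1,\dots,u_d$ be independent, each the sum of $m$ uniform signs conditioned to have product $Y$. For a constant $\kappa=\kappa_m\in(0,1]$ chosen below, put
\[
X_i=\tfrac12+\tfrac12\sin\bigl(\kappa(Uu)_i\bigr).
\]
Any $m-1$ of the signs are independent and uniform. Hence the first $m-1$ moments of $u_j$ do not depend on $Y$, and $\E[u_j\mid Y]=0$. The number of negative signs is $(m-u_j)/2$, so
\begin{equation}\label{eq:parity}
\cos\bigl(\pi(m-u_j)/2\bigr)=Y\qquad\text{for all }j .
\end{equation}

To check stability, generate $Y$ and the $(m-1)d$ free signs as the signs of the coordinates of $Z$. Passing to $Z_t$ flips each of them with probability $\arccos(e^{-t})/\pi\le\sqrt t$. Condition on the value of $Y$ and on its not being flipped. The changes in the $u_j$ are then independent and centered, with second moment at most $4m^3\sqrt t$. So we may take $\omega(t)^2=(1+m^3)\sqrt t$.

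The two lemmas below complete the proof of Theorem~\ref{thm:gauss}.

\begin{lemma}
If $\kappa$ is small enough in terms of $m$, then $\RS(\epsilon_m,1/10)\ge0.99$ for $\epsilon_m=\kappa^2/(16\pi^2)$.
\end{lemma}

\begin{proof}
Put $\tilde u_j(x)=\ip{h_j}{2x-\one}/\kappa$, where $\one$ is the all-ones vector, and
\[
H_{\pm1}(x)=\pm\frac1d\sum_{j=1}^d\cos\bigl(\pi(m-\tilde u_j(x))/2\bigr).
\]
The frequency of this model is $\xi=-\pi h_J/\kappa$ with $J$ uniform, and $\E\ip\xi v^2=\pi^2\norm v_2^2/(\kappa^2d)$. So $H$ is a kernel model of size $\pi/\kappa$.

We have $|\sin s-s|\le|s|^3/6$, and $\E(Uu)_i^6\le Cm^6$ by Hoeffding's inequality. Since $U$ is orthogonal, $\E\norm{\tilde u(X)-u}_2^2\le C\kappa^4m^6d$. By \eqref{eq:parity}, $\E|H_1(X)-Y|\le C\kappa^2m^3$. For small $\kappa$, it follows that $\Delta_Y(H(X))=2YH_1(X)\ge1$ with probability at least $0.99$. Now apply Lemmas~\ref{lem:kmrp} and~\ref{lem:rprs}.
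\end{proof}

\begin{lemma}
For $\epsilon\le1$, we have $\GS(\epsilon,\alpha)\le\frac12+C_{m,\alpha}\,d\,(\epsilon\sqrt d)^{-m}$.
\end{lemma}

\begin{proof}
Fix $A$ and $f$, and suppose that some pair $(x,y)$ is certified. We first bound $A$. Let $\norm v_\infty\le\epsilon$ with $Av\ne0$. Change $f$ to output $-y$ on the half-space of points closer to $A(x+v)$ than to $Ax$. This makes $-y$ win at $x+v$, so the scores at $x$ must change by more than $\alpha$. They change by at most $\exp(-\norm{Av}_2^2/8)$. Hence $\norm{Av}_2\le C_\alpha\norm v_\infty/\epsilon$ for all $v$.

Let $F(x)=\E(f_1-f_{-1})(Ax+\gamma)$. Every certified pair has $yF(x)\ge\alpha$, as one sees by mixing $f$ with the constant label $-y$ with probability $\alpha$. Fix a smooth $\chi:\R\to[-1,1]$ that equals the sign function outside $(-\alpha,\alpha)$, and put $\Psi=\chi\circ F$. The certified accuracy is at most $\frac12+\frac12\E[Y\Psi(X)]$.

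Differentiating the Gaussian density gives $|D^nF(x)[v_1,\dots,v_n]|\le C_n\prod_l\norm{Av_l}_2$. By the chain rule,
\[
|D^n\Psi(x)[v_1,\dots,v_n]|\le C_{m,\alpha}\,\epsilon^{-n}\prod_{l=1}^n\norm{v_l}_\infty\qquad(1\le n\le m).
\]
View $X$ as a function of $u\in\R^d$. Then $\norm{\partial^lX/\partial u_j^l}_\infty\le d^{-l/2}$ for $l\ge1$. Another use of the chain rule gives
\[
\bigl|\partial^m\Psi(X)/\partial u_j^m\bigr|\le C_{m,\alpha}(\epsilon\sqrt d)^{-m}.
\]
Now follow Lindeberg's method, and change the laws of $u_1,\dots,u_d$ one at a time from their law given $Y=1$ to their law given $Y=-1$. The first $m-1$ moments agree and $|u_j|\le m$. By Taylor's theorem, each step changes $\E\Psi(X)$ by at most $C_{m,\alpha}(\epsilon\sqrt d)^{-m}$. Summing over the $d$ steps bounds $\E[Y\Psi(X)]$ as required.
\end{proof}

\section{Conclusions}

On stable tasks, random smoothing certifies a dimension-free $\ell_\infty$ radius exactly when a bounded number of noisy random linear measurements does. The magnitude of the noise does not decide the matter. On some widely separated tasks every noise fails beyond radius $C/\sqrt d$, and on others a mixture of Gaussians beats every single Gaussian by almost $\sqrt d$. This suggests learning a \emph{distribution} over projections, with a fresh projection for each noisy copy of the input.

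Our results are about the dependence on $d$. The bound on $B$ is exponential in $1/\epsilon^2$ even for Lipschitz generators, so Theorem~\ref{thm:main} gives no numerical prediction at radii such as $8/255$. We do not know the best dependence of the projection dimension and radius on $\epsilon$, and we have not optimized the power of $\alpha$ in Theorem~\ref{thm:structure}. It would also be interesting to extend the characterization to adaptive smoothing and to nonlinear encoders.

\appendix

\section{Stability Cannot Be Dropped}

\begin{proposition}\label{prop:unstable}
For each power of two $d\ge4$ there is a binary task with $\RS(1/40,1/10)=1$, such that for all fixed $B$, $k$ and $\epsilon$, both $\KM(B)$ and $\RP(k,\epsilon)$ are at most $\frac12+o(1)$ as $d\to\infty$.
\end{proposition}

\begin{proof}
Let $U$ and $h_j$ be as in the proof of Theorem~\ref{thm:gauss}. Put $n=d/2$, and let $M$ be an $n\times n$ Hadamard matrix with entries $\pm1$. For $(j,l)$ uniform in $\{1,\dots,n\}^2$, define
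\[
X=\tfrac12\one+\tfrac{\sqrt d}4(h_j+h_{n+l})\in[0,1]^d,\qquad Y=M_{jl}.
\]

Take $\eta=\frac{\sqrt d}8U\zeta$, where the coordinates of $\zeta$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Almost surely, $j$ and $n+l$ are the only coordinates of $U^\top(X+\eta-\frac12\one)$ that exceed $\sqrt d/8$. So some base classifier gives the true label score $1$. The derivative of $\cos(\pi t/2)$ has $L^2$ norm $\pi/2$ on $[-1,1]$ and is orthogonal to $\cos(\pi t/2)$. Hence
\[
\tv(\cD,\cD+v)\le\frac\pi2\cdot\frac8{\sqrt d}\norm v_2\le4\pi\norm v_\infty,
\]
and \eqref{eq:suff} gives $\RS(1/40,1/10)=1$.

For each $\xi$, the value $e^{i\ip\xi X}$ is a product of a unimodular function of $j$ and a unimodular function of $l$. The operator norm of $M$ is $\sqrt n$, so $\rho\le n^{-1/2}$. For a kernel model $H$ of size $B\ge1$, apply Lemma~\ref{lem:bias}(a) to $F=(H_1-H_{-1})/(2B)$, with $W=1$ and $\theta=1/(2B)$. For projection schemes, apply Lemma~\ref{lem:bias}(b) to the noise from Lemma~\ref{lem:rprs}, with $L=\epsilon^{-2}$ and $\theta=1/2$. In both cases let $d\to\infty$ and then $\beta\to0$.
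\end{proof}

\end{document}
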